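# How Much Independence Does Label Differential Privacy Need to Prevent Label Inference Attacks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhou, Weinberger and Guo showed that label differential privacy (label-DP) limits the advantage of label inference attacks over the Bayes classifier, provided that the $n$ training labels are independent. We determine how far this hypothesis can be relaxed to $k$-wise independence. For balanced binary labels, their bound holds up to a constant factor if and only if $k\ge n/2-O(\sqrt n)$. For $q$ balanced classes, with $q$ a prime power, the threshold is $(1-1/q+o(1))n$. Slightly below the threshold, an $(\varepsilon,n^{-2})$-label-DP model can reveal every training label. Pure label-DP degrades more gently. For binary labels and $k=0.49n$, the worst-case advantage on large datasets is $\Theta(\sqrt\varepsilon)$ instead of $\Theta(\varepsilon)$, and we find its form for all smaller $k\ge 2$. The positive result rests on a transport inequality: every $n/2$-wise uniform distribution on the cube is within Wasserstein distance $3/2$ of the uniform distribution.

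## 1 INTRODUCTION

Label differential privacy (Chaudhuri and Hsu, 2011) protects datasets whose features are public and whose labels are secret. It cannot keep a label inference attack (LIA) from being accurate, since a good model predicts its own training labels. Wu et al. (2023) showed that it does control the *advantage* of an LIA over the Bayes classifier. For utilities in $[0,1]$, their Theorem 2 bounds the advantage by
$$\tau=\tau(\varepsilon,\delta):=1-\frac{2(1-\delta)}{1+e^{\varepsilon}}.$$

That theorem assumes the labels are mutually independent given the features. Some assumption is needed: if all labels are equal, a noisy count reveals them. In that example, however, one label already gives away the rest. Suppose instead that any $k$ labels are independent, so that an adversary who is handed $k-1$ of them still cannot beat the Bayes classifier on any other. How large must $k$ be for the guarantee to survive?

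We first show that even $k=0.49n$ is too small. There is a distribution of binary labels with this much independence, and a learner with constant $\varepsilon$ and exponentially small $\delta$, whose model displays all of its training labels. With $\delta=n^{-2}$, the failure persists up to $k=n/2-O(\sqrt n\log n)$.

We then show that the guarantee returns at $k=n/2$. From there on, the advantage on balanced binary labels is at most $\frac52\tau$, even if every label is a deterministic function of the others. This is a special case of a bound for arbitrary finite label sets, marginals and utilities. Together, the two results locate the binary threshold to within its natural scale $\sqrt n$.

Finally, we treat pure label-DP. When $k/n$ is bounded away from $1/2$ from below, the worst-case advantage has order
$$\min\left\{1,\ \min\{\varepsilon\sqrt n,\sqrt\varepsilon\}\cdot e^{\Theta(\varepsilon n/k)}\right\}.$$
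When $k\ge n/2-o(n)$, it tends to its exact value under full independence.

## 2 PRELIMINARIES

**Notations.** The features $X_1,\dots,X_n$ are fixed and public, and in our constructions they are distinct. The label vector $\mathbf y\in\mathcal Y^n$, with $\mathcal Y$ finite, is drawn from a *prior* with marginals $\pi_1,\dots,\pi_n$. For $k\ge1$, the prior is *$k$-wise independent* if any $k$ labels are independent. It is *$k$-wise uniform* if the marginals are also uniform. We write $\mathrm{dist}$ for Hamming distance and call vectors at distance 1 *neighbors*. Let $x_+=\max\{x,0\}$ and $V(N,k)=\sum_{i\le k}\binom Ni$.

**Definition 1 (Label-DP).** A learner $\mathcal M$ is $(\varepsilon,\delta)$-label-DP if $\mathbb P(\mathcal M(\mathbf y)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathbf y')\in S)+\delta$ for all events $S$ and all neighbors $\mathbf y,\mathbf y'\in\mathcal Y^n$. It is *pure* if $\delta=0$.

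This is required of all neighbors, including those outside the support of the prior. It implies that the output laws on neighbors are within total variation distance $\tau$ (Kairouz et al., 2015).

**Attack advantage.** An attack maps the learner's output to a guess $\hat{\mathbf y}\in\mathcal Y^n$, and it may be tailored to the prior. The *simple prediction attack* (SPA) just evaluates the released model at $X_1,\dots,X_n$. Following Wu et al. (2023), for a utility $u\ge0$ we define
$$\mathrm{Adv}=\frac1n\sum_{i=1}^n\Big(\mathbb E\,u(\hat y_i,y_i)-\max_{b\in\mathcal Y}\mathbb E\,u(b,y_i)\Big),\qquad B(a)=\max_{b\in\mathcal Y}u(b,a).$$
Their bound for independent labels is $\mathrm{Adv}\le\tau\cdot\frac1n\sum_i\mathbb E B(y_i)$.

For binary labels and zero-one utility, let $\mathrm{Adv}^*(n,k,\varepsilon,\delta)$ be the supremum of $\mathrm{Adv}$ over $k$-wise uniform priors, $(\varepsilon,\delta)$-label-DP learners and attacks. It is at most $1/2$.

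**Linear codes.** We use three classical facts (see MacWilliams and Sloane, 1977).

1. A uniform element of $\ker H\subseteq\mathbb F_q^n$ is $k$-wise uniform if every nonzero vector in the row space of $H$ has weight greater than $k$.

2. *(Varshamov.)* Some linear subspace of $\mathbb F_2^N$ with at most $V(N,k)$ elements has a $k$-wise uniform random element.

3. *(BCH and Carlitz–Uchiyama bounds.)* Let $G_{m,\ell}$ be the binary $(1+\ell m)\times2^m$ matrix with columns $(1,x,x^3,\dots,x^{2\ell-1})$, $x\in\mathbb F_{2^m}$. Any $2\ell+1$ or fewer columns are linearly independent. For every $a\ne0$, the vector $aG_{m,\ell}$ has weight at least $2^{m-1}-(\ell-1)2^{m/2}$.

## 3 DOES BOUNDED INDEPENDENCE PROTECT THE LABELS?

### 3.1 Priors from Error-Correcting Codes

Consider binary labels that are uniform subject to having even parity. This prior is $(n-1)$-wise uniform. A learner may apply randomized response both to $y_1$ and to the parity of the other labels. Each label enters only once, so the learner is $\varepsilon$-label-DP, yet the adversary gets two looks at $y_1$.

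The gain comes from the distance between vectors in the support of the prior. We therefore call a linear code a *$(k,d)$-code* if its minimum distance is at least $d$ and a uniform codeword is $k$-wise uniform.

**Lemma 1.** *Let $q$ be a prime power, $1\le d\le n$, and $t=(1-1/q)n-k>0$. A $(k,d)$-code in $\mathbb F_q^n$ exists if either*

*(a) $d\ln(eqn/d)+\ln(4q)\le2t^2/n$, or*

*(b) $q=2$ and $t\ge15d\sqrt n$.*

*Proof.* (a) This is the Gilbert–Varshamov argument, applied to the code and its dual at once. At most $M=(eqn/d)^d$ vectors have weight at most $d$. Choose $r$ with $2M<q^r\le2qM$, and let $H$ be a uniform $r\times n$ matrix. The probability that $H$ annihilates a nonzero vector of weight at most $d$ is at most $Mq^{-r}<1/2$. For $a\neq0$ the vector $aH$ is uniform. By Hoeffding's inequality, some such vector has weight at most $k$ with probability at most $q^re^{-2t^2/n}\le1/2$. Some $H$ avoids both events, and Fact 1 applies to its kernel.

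(b) The hypothesis forces $n\ge900$. Let $J$ be the set of exponents $m$ in the binary expansion of $n$ with $2^m\ge\sqrt n$. Then $n=\sum_{m\in J}2^m+n_0$ with $n_0<2\sqrt n$. Choose $r$ with $4n^d\le2^r\le8n^d$. Form $H$ by placing the blocks $R_mG_{m,4d}$, $m\in J$, side by side and appending $n_0$ uniform columns. Here each $R_m$ is a uniform $r\times(1+4dm)$ matrix, and all choices are independent.

If $v\ne0$ has weight at most $d$, then $Hv$ is uniform by Fact 3. There are at most $n^d$ such vectors, so one of them lies in $\ker H$ with probability at most $1/4$.

For each $m\in J$, the probability that $aR_m=0$ for some $a\ne0$ is at most $2^{r-1-4dm}\le4/n$. Since $4|J|/n<1/2$, some $H$ avoids all these events. For this $H$ and every $a\ne0$, Fact 3 shows that $aH$ has weight at least
$$\sum_{m\in J}\big(2^{m-1}-4d\,2^{m/2}\big)>\frac n2-\sqrt n-\frac{4d\sqrt n}{1-2^{-1/2}}\ge\frac n2-15d\sqrt n\ge k.\qquad\square$$

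### 3.2 Impossibility of Label Protection below the Threshold

A learner with $\delta>0$ can privately test whether its input is close to the code, and release the nearest codeword if it is. This is the propose-test-release idea of Dwork and Lei (2009). We use truncated geometric noise, as in Desfontaines et al. (2022).

**Theorem 1.** *Let $q=|\mathcal Y|$ be a prime power. In each case below, there are a $k$-wise uniform prior and an $(\varepsilon,\delta)$-label-DP learner against which the SPA recovers all $n$ labels with probability 1.*

*(a) $k\le(1-1/q-\eta)n$ and $\delta\ge e^{-c\varepsilon n}$, where $\eta>0$ is fixed, $c=c(q,\eta)>0$, and $n$ is large.*

*(b) $k\le(1-1/q)n-C\sqrt n\ln n$ and $\delta=n^{-2}$, where $\varepsilon>0$ is fixed, $C=C(q,\varepsilon)$, and $n$ is large.*

*(c) $q=2$, $k\le n/2-30s\sqrt n$, $\varepsilon=0$ and $\delta=1/s$, where $s$ is any positive integer.*

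*Proof.* Suppose that $\mathcal C$ is a $(k,2s)$-code.

- *Data construction:* The prior is uniform on $\mathcal C$.
- *Learner:* Draw $L\in\{1,\dots,s\}$ with $\mathbb P(L=j)=w_j:=e^{\varepsilon\min\{j-1,\,s-j\}}/W$, where $W$ is the normalizer. If a codeword $\mathbf c$ satisfies $\mathrm{dist}(\mathbf y,\mathbf c)<L$, release the model $X_i\mapsto c_i$. Otherwise release $\bot$.

When $\mathbf y\in\mathcal C$, the model always displays $\mathbf y$.

To check privacy, fix two neighbors. Any two codewords that are each within distance $s-1$ of one of them are within $2s-1$ of each other, and so coincide. Both output laws are therefore supported on $\{\mathbf c,\bot\}$ for a single $\mathbf c$. An input at distance $i$ from $\mathcal C$ yields $\mathbf c$ with probability $a_i=\sum_{j>i}w_j$, and neighbors have distances differing by at most 1.

Consecutive weights differ by a factor of at most $e^\varepsilon$, and $w_1=w_s=1/W$. Hence, for all $i\ge0$,
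$$a_{i+1}\le a_i\le e^\varepsilon a_{i+1}+\frac1W,\qquad 1-a_i\le1-a_{i+1}\le e^\varepsilon(1-a_i)+\frac1W.$$
The learner is thus $(\varepsilon,1/W)$-label-DP, where $W\ge\max\{s,e^{\varepsilon(s/2-1)}\}$.

It remains to choose $s$. In case (a), Lemma 1(a) allows $s=\Omega(n)$. In case (b), it allows $s=\lceil4\varepsilon^{-1}\ln n\rceil+2$ once $C$ is large enough. In case (c), use Lemma 1(b) with $d=2s$. $\square$

## 4 LABEL-DP BOUNDS ATTACK ADVANTAGE ABOVE THE THRESHOLD

The construction of Section 3 stops working near $k=(1-1/q)n$. We now show that no other prior or learner can replace it.

**Theorem 2.** *Let $n\ge2$. Suppose that the prior is $k$-wise independent and that every nonzero probability $\pi_i(a)$ is at least $p\in(0,1/2]$. Put*
$$z=\frac{\big((1-p)(n-1)-k\big)_+}{\sqrt{p(1-p)(n-1)}}.$$
*Then every attack on an $(\varepsilon,\delta)$-label-DP learner satisfies*
$$\mathrm{Adv}\le\Big(\frac52+\lceil16z^2\rceil\Big)\,\tau\cdot\frac1n\sum_{i=1}^n\mathbb E B(y_i).$$
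*In particular, the leading factor is $5/2$ when $k\ge(1-p)(n-1)$.*

The proof uses a transport inequality. Step 1 below adapts the smoothing argument of Navon and Samorodnitsky (2009), which Bhangale and Potukuchi (2017) used to bound the entropy of $k$-wise uniform bits. They extract an $L^2$ bound from it. We keep the spectral weights, and in Step 2 we pair them with the influences of a Lipschitz function.

**Lemma 2.** *Let $\pi$ be a product distribution on $N\ge1$ coordinates, with every nonzero marginal probability at least $p\in(0,1/2]$. Let $\nu$ be a distribution on the support of $\pi$ that agrees with $\pi$ on every set of $k-1$ coordinates. Put $z=((1-p)N-k)_+/\sqrt{p(1-p)N}$. If $g$ is 1-Lipschitz for Hamming distance, then*
$$|\mathbb E_\nu g-\mathbb E_\pi g|\le\tfrac32+\lceil16z^2\rceil.$$

*Proof.* The left side is at most $N$, so we may assume $16z^2\le N$. Inner products and norms are those of $L^2(\pi)$.

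Let $E_j$ be the operator that averages out coordinate $j$. Every function has an orthogonal Efron–Stein decomposition $g=\sum_{S\subseteq[N]}g_S$, in which $E_jg_S=0$ for $j\in S$ and $E_jg_S=g_S$ otherwise. By hypothesis, the density $f=d\nu/d\pi$ has $f_S=0$ for $0<|S|<k$.

Let $\theta=p/(1-p)\le1$, and define
$$K_j=\frac{E_j-pI}{1-p},\qquad T=\frac1N\sum_{j=1}^NK_j.$$
Since all marginal probabilities on the support are at least $p$, each $K_j$ is a Markov kernel. These kernels commute and are self-adjoint. Their eigenvalues lie in $\{1,-\theta\}$, so $K_j^2=\theta I+(1-\theta)K_j$. Moreover,
$$Tg_S=\lambda_Sg_S,\qquad\lambda_S=1-\frac{|S|}{(1-p)N}.$$

For $|S|\ge k$ we have $\lambda_S\le\rho:=z\sqrt{\theta/N}\le1/4$. We also have
$$|\lambda_S|\le|S|/N\qquad\text{for }|S|\ge k.\tag{1}$$
Indeed, if $\lambda_S\le0$, then $-\lambda_S\le\theta|S|/N$. If $0<\lambda_S\le1/4$, then $|S|/N=(1-p)(1-\lambda_S)\ge3/8$.

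*Step 1: smoothing.* Let $r=\lceil8z^2\rceil$. We construct a Markov kernel $\Phi$ that is a polynomial in the $K_j$, changes at most $r$ coordinates, and satisfies $T\Phi\ge2\rho\,\Phi$ entrywise.

If $z=0$, take $\Phi=I$. Otherwise $1\le r\le N$ and $r-1<N/2$. Let $Q_m$ be the average of $\prod_{j\in S}K_j$ over sets $S$ of size $m$. Expanding $TQ_m$ and using $K_j^2\ge\theta I$ gives, entrywise,
$$TQ_{r-1}\ge\alpha Q_r,\qquad TQ_r\ge\beta Q_{r-1},\qquad\text{where }\alpha=1-\frac{r-1}N\ge\frac12,\quad\beta=\frac{\theta r}N.$$
Take $\Phi=(\sqrt\beta\,Q_{r-1}+\sqrt\alpha\,Q_r)/(\sqrt\alpha+\sqrt\beta)$. Then $T\Phi\ge\sqrt{\alpha\beta}\,\Phi$, and $\alpha\beta\ge4\theta z^2/N=4\rho^2$.

The density $h=\Phi f$ again has $h_S=0$ for $0<|S|<k$. Since $f\ge0$, we have $Th\ge2\rho h\ge0$ pointwise, and so $\langle h,Th\rangle\ge2\rho\|h\|^2$. In spectral terms, this says
$$\sum_{|S|\ge k}(2\rho-\lambda_S)\|h_S\|^2\le1-2\rho.$$
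The inequality $\lambda_S\le\rho$ implies $|\lambda_S|\le2\rho-\lambda_S$. Therefore
$$\sum_{|S|\ge k}|\lambda_S|\,\|h_S\|^2\le1.\tag{2}$$

*Step 2: comparison.* The density $Th$ is obtained from $f$ by changing at most $r+1$ coordinates. Hence $|\langle f,g\rangle-\langle Th,g\rangle|\le r+1$. By Cauchy–Schwarz, (2) and (1),
$$\big|\langle Th,g\rangle-\mathbb E_\pi g\big|^2=\Big|\sum_{|S|\ge k}\lambda_S\langle h_S,g_S\rangle\Big|^2\le\sum_S\frac{|S|}N\|g_S\|^2=\frac1N\sum_{j=1}^N\|g-E_jg\|^2\le\frac14.$$
The last step holds because, with the other coordinates fixed, $g$ ranges over an interval of length at most 1. The total error is at most $r+3/2$. $\square$

The constant $3/2$ is optimal. Let $\nu$ be uniform on the extended Hamming code of length $N=2^m$, so that $k=N/2$ and $z=0$. The distance to this code has mean $0$ under $\nu$ and mean $3/2-1/N$ under $\pi$.

*Proof of Theorem 2.* Fix $i$ and a value $a$ with $\pi_i(a)>0$. Let $\nu_a$ be the law of $\mathbf y_{-i}$ given $y_i=a$. By $k$-wise independence, $\nu_a$ agrees with $\pi=\bigotimes_{j\ne i}\pi_j$ on every $k-1$ coordinates.

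Let $g_a(\mathbf v)$ be the expectation of $u(\hat y_i,a)$ when the learner is run on the label vector $\mathbf v$. By the total variation bound, $g_a$ is $\tau B(a)$-Lipschitz. Fix $a_0\in\mathcal Y$. We apply Lemma 2 with $N=n-1$, and then replace the $i$th input label by $a_0$ as Wu et al. do:
$$\mathbb E_{\mathbf w\sim\nu_a}\,g_a(a,\mathbf w)\le\mathbb E_{\mathbf w\sim\pi}\,g_a(a_0,\mathbf w)+\Big(\frac52+\lceil16z^2\rceil\Big)\tau B(a).$$

Now average over $a\sim\pi_i$. The left side becomes $\mathbb E\,u(\hat y_i,y_i)$. In the first term on the right, the law of the guess does not depend on $a$, so its average is at most $\max_b\mathbb E\,u(b,y_i)$. Averaging over $i$ completes the proof. $\square$

**Corollary 1.** *Let $k=k(n)\ge1$. There is a constant $C$ with $\mathrm{Adv}^*(n,k,\varepsilon,\delta)\le C\,\tau(\varepsilon,\delta)$ for all $n\ge2$, $\varepsilon$ and $\delta$ if and only if $k\ge n/2-O(\sqrt n)$.*

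*Proof.* If $k\ge n/2-O(\sqrt n)$, then $z$ is bounded in Theorem 2 with $p=1/2$. Otherwise, Theorem 1(c) applies for arbitrarily large $s$. It gives advantage $1/2$, while $\tau(0,1/s)=1/s$. $\square$

**Interpretation of Theorem 2.** Under full independence, conditioning on $y_i$ leaves the law of the other labels unchanged. Above the threshold, conditioning can change that law completely in total variation, as it does for the parity prior. The change can nevertheless be undone by editing $O(1)$ labels on average, and label-DP hides such edits.

The proof bounds the advantage on each label separately. It uses privacy only through total variation, so it also applies to Rényi and Gaussian DP with the corresponding total variation bound in place of $\tau$. With $p=1/q$, it matches the threshold in Theorem 1(b) to within $O(\sqrt n\log n)$.

### 4.1 Pure vs. Approximate Label-DP

For independent labels, a tiny $\delta$ barely affects the advantage. Below the threshold it matters a great deal, because pure label-DP still gives a guarantee. The next theorem identifies it; the proof is in Appendix A.

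**Theorem 3.** *Let $2\le k\le n$ and $\varepsilon>0$. Write $\mathrm{Adv}^*=\mathrm{Adv}^*(n,k,\varepsilon,0)$, $\tau=\tau(\varepsilon,0)$ and $\psi=\min\{\varepsilon\sqrt n,\sqrt\varepsilon\}$.*

*(a) $\mathrm{Adv}^*\le2\psi\,e^{2\varepsilon n/k}$.*

*(b) For every $\eta\in(0,1/2)$ there is $c=c(\eta)>0$ such that $k\le(1/2-\eta)n$ implies*
$$\mathrm{Adv}^*\ge c\min\{1,\ \psi\,e^{c\varepsilon n/k}\}.$$

*(c) With $r=1+\lceil32(n/2-k)_+^2/n\rceil$,*
$$\frac\tau2\le\mathrm{Adv}^*\le\frac\tau2+\frac rn+\sqrt{\frac{\varepsilon r+1}n}.$$

Below the threshold there are thus three regimes. The advantage has order $\varepsilon\sqrt n$ for $\varepsilon\le1/n$, and order $\sqrt\varepsilon$ for $1/n\le\varepsilon\le k/n$. Beyond that, it grows exponentially in $\varepsilon n/k$ until it reaches a constant. Table 1 summarizes the case of linear $k$.

**Table 1:** $\mathrm{Adv}^*$ for $k=\lfloor\kappa n\rfloor$ and fixed $\varepsilon\in(0,1]$, as $n\to\infty$. Implied constants depend only on $\kappa$.

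| | $0<\kappa<1/2$ | $1/2\le\kappa\le1$ |
|---|---|---|
| $\delta=0$ | $\Theta(\sqrt\varepsilon)$ | $\frac12\tanh(\varepsilon/2)+o(1)$ |
| $\delta=n^{-2}$ | $1/2$ (all labels recovered) | $\Theta(\varepsilon)$ |

## 5 DISCUSSION AND CONCLUSION

The bound of Wu et al. (2023) has been followed by sharper and more general attack bounds. These assume independent secrets (Steinke et al., 2023; Busa-Fekete et al., 2024; Swanberg et al., 2025), or hold all records but one fixed (Kulynych et al., 2025). That strong correlation can defeat such guarantees is well known (Kifer and Machanavajjhala, 2011; Humphries et al., 2023).

The closest positive results for dependent data are those of Ghosh and Kleinberg (2017) and Kontorovich et al. (2022). The former require positive affiliation or a Dobrushin-type bound on influences. The latter pay an additive term that measures how much all the other records reveal about one record. Neither gives a bound that vanishes with $\varepsilon$ even for the parity prior, whereas Theorem 2 covers every $n/2$-wise uniform binary prior. To our knowledge, neither the threshold nor the rates in Theorem 3 were known before.

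**Limitations.** Our lower bounds use priors and learners designed to leak. They limit what can be deduced from $(\varepsilon,\delta)$ and $k$ alone, and do not describe typical training algorithms. They are also consistent with the usual promise of DP, since in the priors of Theorem 1 each label can be computed from all the others.

We prove that the threshold in Theorem 2 is sharp only for balanced classes whose number is a prime power, and we determine the width $\sqrt n$ only for two classes. For skewed labels, such as ad clicks, less independence may suffice. Finally, the constants in the exponents of Theorem 3(a) and 3(b) do not match.

## A Proof of Theorem 3

We write labels as $\pm1$, identified with $\mathbb F_2$ when we use codes. With $Z=\sum_i\hat y_iy_i$, the advantage under a $k$-wise uniform prior is $\mathbb EZ/(2n)$.

### A.1 Part (a)

We combine the max-information argument of Dwork et al. (2015) with the usual moment bound for limited independence. Let $P$ be the joint law of $(\mathbf y,\hat{\mathbf y})$, and let $P_0$ be the product of its marginals. Any two inputs are within distance $n$, so
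$$e^{-\varepsilon n}\le dP/dP_0\le e^{\varepsilon n}.$$
Under $P_0$, the first $k$ moments of $Z$ equal those of a sum of $n$ independent signs. Thus $\mathbb E_{P_0}Z=0$, and $\mathbb E_{P_0}Z^\ell\le(\ell n)^{\ell/2}$ for even $\ell\le k$.

If $\varepsilon n\le1$, then $|dP/dP_0-1|\le2\varepsilon n$. Hence $\mathbb E_PZ\le2\varepsilon n\sqrt n$, and the advantage is at most $\varepsilon\sqrt n=\psi$.

If $\varepsilon n>1$, take $\ell=2\min\{\lfloor\varepsilon n\rfloor,\lfloor k/2\rfloor\}$. Then $2\le\ell\le\min\{k,2\varepsilon n\}$ and $\varepsilon n/\ell\le1+2\varepsilon n/k$. It follows that
$$\mathbb E_PZ\le(\mathbb E_PZ^\ell)^{1/\ell}\le e^{\varepsilon n/\ell}\sqrt{\ell n}\le e^{1+2\varepsilon n/k}\,n\sqrt{2\varepsilon}.$$
Dividing by $2n$ and using $e/\sqrt2<2$ proves (a). $\square$

### A.2 Part (b)

We let one part of the dataset store a short summary of the other part, in a form that a private learner can read. The reading is done by the exponential mechanism (McSherry and Talwar, 2007).

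**Lemma 3.** *Let $\mathcal C_1,\dots,\mathcal C_M\subseteq\{\pm1\}^n$ be nonempty sets at pairwise distance at least $2D>0$. There is an $\varepsilon$-label-DP mechanism whose output law on every input in $\mathcal C_j$ is the following mixture: output $j$ with probability*
$$\beta=\frac{e^{\varepsilon D}-1}{e^{\varepsilon D}-1+M},$$
*and otherwise output a uniformly random index.*

*Proof.* Output $j$ with probability proportional to $e^{\varepsilon\sigma_j(\mathbf y)}$, where $\sigma_j(\mathbf y)=(D-\mathrm{dist}(\mathbf y,\mathcal C_j))_+$. At most one score is positive at any input, which gives the stated law on $\mathcal C_j$.

For neighbors $\mathbf y,\mathbf y'$, let $\Delta=\sigma(\mathbf y)-\sigma(\mathbf y')$. We claim $\|\Delta\|_1\le1$. Each score is 1-Lipschitz, so the only case to check is that $\sigma_j(\mathbf y)>0$ and $\sigma_{j'}(\mathbf y')>0$ with $j\ne j'$. Then $\mathrm{dist}(\mathbf y,\mathcal C_j)+1+\mathrm{dist}(\mathbf y',\mathcal C_{j'})\ge2D$, so these two scores sum to at most 1.

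Every log-likelihood ratio is therefore at most $\varepsilon(\max_j\Delta_j-\min_j\Delta_j)\le\varepsilon$. $\square$

We now prove (b). Randomized response on independent labels has advantage $\tau/2\ge\min\{\varepsilon,1\}/5$. For small enough $c$, this settles the case $\varepsilon>1$ and the case where $n$ is bounded in terms of $\eta$. So assume that $\varepsilon\le1$ and that $n$ is large.

Let $n_1=\lfloor\eta n\rfloor$ and $n_2=n-n_1$. Fix $\gamma\in(0,1/4)$ with $\gamma+2\gamma\ln(e/(2\gamma))\le\eta^2/2$.

**Storage.** We use coset coding, as in Ozarow and Wyner (1984). Since $n_2/2-k\ge\eta n/2$, Fact 2 and Hoeffding's inequality give a $k$-wise uniform linear code of length $n_2$ with at most $2^{n_2}e^{-\eta^2n/2}$ words. A ball of radius $2\gamma n$ has at most $(e/(2\gamma))^{2\gamma n}$ points. Choosing cosets greedily therefore yields at least $e^{\gamma n}$ cosets at pairwise distance greater than $2\gamma n$. The uniform distribution on each coset is $k$-wise uniform.

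**Data construction.** Let $1\le N\le n_1$ satisfy $V(N,k)\le e^{\gamma n}$. Split the first $n_1$ coordinates into $N$ blocks, each of size at least $n_1/(2N)$. By Fact 2, some $k$-wise uniform distribution on $\{\pm1\}^N$ has support size $M\le V(N,k)$. Assign a different coset to each point of that support. Generate the labels as follows.

1. Draw $\mathbf v\in\{\pm1\}^N$ from this distribution, and independently draw a uniform $\mathbf w\in\{\pm1\}^{n_1}$.
2. Let $S_j$ be the sum of $\mathbf w$ over block $j$. Multiply that block by $v_j\,\mathrm{sign}(S_j)$, where $\mathrm{sign}(0)=1$. This gives the first $n_1$ labels.
3. Draw the last $n_2$ labels uniformly from the coset assigned to $\mathbf v$.

Any $k$ of the first $n_1$ coordinates meet at most $k$ blocks. The multipliers of those blocks are independent uniform signs, jointly independent of $\mathbf w$. The labels in those blocks are therefore uniform. Given $(\mathbf v,\mathbf w)$, any $k$ of the last $n_2$ labels are uniform. Hence the whole prior is $k$-wise uniform.

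**Learner and attack.** Apply Lemma 3 with $D=\gamma n$ to the $M$ sets of label vectors whose last $n_2$ coordinates lie in a given assigned coset. This produces an estimate $\hat{\mathbf v}$. Release the model that predicts $\hat v_j$ on block $j$ and $+1$ on the last $n_2$ samples, and run the SPA.

Predictions that are independent of $\mathbf y$ contribute nothing to $\mathbb EZ$. The prediction $v_j$ on block $j$ contributes $|S_j|$. By the second and fourth moments, a sum of $m$ independent signs has expected absolute value at least $\sqrt{m/3}$. Thus
$$\mathrm{Adv}=\frac\beta{2n}\sum_{j=1}^N\mathbb E|S_j|\ge\frac\beta{2n}\sqrt{\frac{Nn_1}6}\ge c_1\beta\sqrt{\frac Nn},\tag{3}$$
where $c_1>0$ depends only on $\eta$.

**Choice of $N$.** Let $b=\varepsilon D=\gamma\varepsilon n$.

If $b<1$, take $N=1$, so that $M=2$ and $\beta=\tanh(b/2)\ge b/3$. Then (3) gives $\mathrm{Adv}\ge c_1\gamma\varepsilon\sqrt n/3$. This suffices because $e^{b/(4k)}\le2$.

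If $b\ge1$, take the largest $N\le n_1$ with $V(N,k)\le e^b$. This is allowed since $b\le\gamma n$, and it gives $\beta\ge1/3$. We claim that
$$N\ge\min\{n_1,\ b\,e^{b/(2k)}/6\}.$$
For $b\le k$, the bound $V(N,k)\le2^N$ shows that $N\ge\min\{n_1,\lfloor b\rfloor\}$, which implies the claim. For $b>k$, the bound $V(N,k)\le(eN/k)^k$, valid for $N\ge k$, shows that $N\ge\min\{n_1,\lfloor ke^{b/k-1}\rfloor\}$. The claim then follows from $e^{x/2}\ge x$ at $x=b/k$.

Substituting into (3) gives $\mathrm{Adv}\ge c_2\min\{1,\sqrt\varepsilon\,e^{\gamma\varepsilon n/(4k)}\}$ for some $c_2=c_2(\eta)>0$. This proves (b). $\square$

### A.3 Part (c)

Randomized response gives the lower bound. The upper bound is trivial if $r>n/2$, so assume $r\le n/2$.

Apply Step 1 of Lemma 2 to the prior itself, with $N=n$, $p=1/2$ and $\pi$ uniform. Here $8z^2=32(n/2-k)_+^2/n\le n/2$, as that step requires. It couples $\mathbf y$ with a vector $\mathbf y'$ of density $Th$ such that $\mathrm{dist}(\mathbf y,\mathbf y')\le r$. Since $|\lambda_S|\le1$, inequality (2) gives $\|Th\|^2\le2$.

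Next we consider uniform labels and argue as in Steinke et al. (2023). By Bayes' rule, $|\mathbb E[y_i\mid\hat{\mathbf y},\mathbf y_{-i}]|\le\tau$. The same bound then holds given $\hat{\mathbf y},y_1,\dots,y_{i-1}$. Applying Hoeffding's lemma one coordinate at a time yields, for $x>0$,
$$\mathbb E_\pi e^{2xZ}\le e^{2x\tau n+2x^2n}.$$

Let $F(\mathbf v)$ be the expectation of $e^{xZ}$ when the label vector is $\mathbf v$. Changing one label changes output probabilities by a factor of at most $e^\varepsilon$, and changes $Z$ by at most 2. Therefore $F(\mathbf y)\le e^{(\varepsilon+2x)r}F(\mathbf y')$. By Cauchy–Schwarz and Jensen's inequality,
$$e^{x\mathbb EZ}\le\mathbb EF(\mathbf y)\le e^{(\varepsilon+2x)r}\,\|Th\|\,\|F\|\le\sqrt2\,e^{(\varepsilon+2x)r+x\tau n+x^2n}.$$
Hence $\mathbb EZ\le\tau n+2r+xn+(\varepsilon r+1)/x$. Taking $x=\sqrt{(\varepsilon r+1)/n}$ and dividing by $2n$ proves (c). $\square$
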